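# Generic Dependence and Natural Conditional Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Hunter proved that an independence holds in every natural conditional function (NCF) satisfying a causal list exactly when it is a d-separation in the corresponding influence diagram. For probabilities more is true: every other independence fails for almost all choices of the conditional tables. This paper determines how much of the stronger statement survives for NCFs when all variables have the same number $q\ge2$ of values. First it is shown to hold for a diagram only when, and whenever, each connected component is complete. Then individual independence statements between sets of variables are considered, with no bound on the number of parents. The sets of $q$ for which a statement that is not a d-separation holds for a positive limiting proportion of tables are proved to be exactly the spectra of first-order sentences. Deciding whether the proportion is positive is NEXP-complete for each fixed $q$, and deciding whether it is positive for some $q$ is impossible.*

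KEYWORDS: ***natural conditional functions, influence diagrams, d-separation, faithfulness, first-order spectra***

## INTRODUCTION

Hunter [1] carries the theory of d-separation of Geiger and Pearl [2] and Verma and Pearl [3] over to the natural conditional functions of Spohn [4]. His completeness theorem says that if $Z$ does not d-separate $X$ from $Y$ in a diagram, then *some* NCF satisfying the causal list makes $X$ and $Y$ dependent given $Z$. For discrete probability distributions, Meek [5] later replaced "some" by "almost every." His theorem is a standard justification for reading dependencies, as well as independencies, off a diagram.

This paper asks whether Hunter's theorem admits the same improvement. It does not: in Hunter's own example, a fire's two immediate effects are independent for almost 40 percent of the tables. Theorem 1 identifies the diagrams for which the improvement is possible. One might then hope for a different graphical criterion that picks out the dependencies holding almost always. Theorem 2, the main result, shows that the question is as complicated as the existence of finite models of first-order sentences. For instance, there is a diagram in which two sets of variables are almost always dependent exactly when the number of values is composite. No polynomial-time criterion exists, even for binary variables, and this conclusion needs no unproved complexity assumption.

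The following conventions are used throughout. A *diagram* is a finite directed acyclic graph whose nodes are variables; a variable may have any number of parents. Every variable takes values in $Q=\{0,\ldots,q-1\}$, where $q\ge2$, and values are added modulo $q$. The letters $X,Y,Z$ denote disjoint sets of variables, with $X$ and $Y$ nonempty, and $x,y,z$ denote assignments to them. A *world* is an assignment to all the variables.

## NATURAL CONDITIONAL FUNCTIONS AND DENSITY

An NCF $\kappa$ gives each world a natural number, its *rank*, and gives some world rank zero. The rank of a partial assignment is the least rank of a world extending it, and $\kappa(x\mid z)=\kappa(x,z)-\kappa(z)$. The statement $I(X,Z,Y)$ means that

$$\kappa(x,y\mid z)=\kappa(x\mid z)+\kappa(y\mid z)\quad\text{for all }x,y,z.$$

Equivalently, for each $z$, the rank $\kappa(x,y,z)$ is the sum of a function of $x$ and a function of $y$.

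By Lemma 1 of Ref. 1, $\kappa$ satisfies the causal list of a diagram $D$ iff

$$\kappa(w)=\sum_V\kappa(w_V\mid w_{\mathrm{pa}(V)})$$

for every world $w$, where $\mathrm{pa}(V)$ is the set of parents of $V$. Such an NCF is thus specified by a *table* for each variable, with one row for each assignment to the parents and one entry in that row for each value. The only constraint is that every row have minimum zero. Indeed, minimizing over the variables in reverse order recovers any such tables as the conditional ranks of their sum.

For a statement $I=I(X,Z,Y)$, consider the proportion of choices of tables with entries at most $m$ whose NCF satisfies $I$. The *density* $\rho_q(D,I)$ is the limit of this proportion as $m\to\infty$. The counterpart of Meek's theorem would say that $\rho_q(D,I)=0$ unless $I$ is a d-separation.

To compute densities, designate one value in each row as its *default*, and call the other entries *exceptions*. An exception consists of a variable, values for its parents, and a nondefault value for the variable. A world *uses* the exception if it agrees with all these values; the variable is then *exceptional* in that world. Giving each exception $e$ a positive real weight $\theta_e$, we define

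$$\kappa_\theta(w)=\sum\{\theta_e: w\text{ uses }e\}.$$

A world is determined by the exceptions it uses. The weightings under which two worlds tie therefore lie on finitely many hyperplanes. These cut the positive orthant into open cones, which we call *cells*. Throughout a cell, the same world $w(x,y,z)$ is the unique world of least rank extending $x,y,z$. We call it the *best* world.

A cell is *split* if, for each $z$ and each exception $e$, whether $w(x,y,z)$ uses $e$ depends on $x$ alone or on $y$ alone.

LEMMA 1 *The density $\rho_q(D,I)$ exists. It is the average, over all choices of defaults, of the volume that the split cells occupy in the unit cube. In particular, it is positive iff some choice of defaults has a split cell.*

Proof Within a cell,

$$\kappa_\theta(x,y,z)=\sum_e\theta_e\,\chi_e(x,y,z),$$

where $\chi_e$ is 1 if the best world uses $e$ and 0 otherwise. Hence $I$ holds throughout a split cell.

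A nonconstant function of $x$ plus a nonconstant function of $y$ takes at least three values. So in a cell that is not split, some $\chi_e(\cdot,\cdot,z)$ is not the sum of a function of $x$ and a function of $y$. For suitable $x,x',y,y'$, the equation

$$\kappa_\theta(x,y,z)+\kappa_\theta(x',y',z)=\kappa_\theta(x,y',z)+\kappa_\theta(x',y,z)$$

is then a nontrivial linear condition on $\theta$. In that cell $I$ holds only within a hyperplane.

The proportion of tables having two zeros in some row tends to 0. The remaining tables correspond to a choice of defaults together with weights in $\{1,\ldots,m\}$. After division by $m$, the proportion of these weightings in a polyhedron tends to its volume in the unit cube. ■

It follows that $\rho_q(D,I)=1$ iff $I$ is a d-separation. For if it is not, Hunter's theorem supplies tables violating $I$. Keep one zero in each row as the default. By continuity, the violation persists on an open set of nearby weightings. What remains to be understood is when the density is zero.

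## AN EXAMPLE OF UNEXPECTED INDEPENDENCE

In the example of Ref. 1, all variables are binary, FIRE is the parent of SMOKE and EXPLOSION, and SMOKE is the parent of ALARM. Let $I$ say that SMOKE and EXPLOSION are unconditionally independent. There are four best worlds $w(s,e)$, and ALARM takes its default in each.

If FIRE takes its default in all four, the cell is split. Suppose it does not. It still does so in at least one, namely the world using no exceptions. If the cell were split, FIRE would be a nonconstant function of one of the two observations, say $e$. But then each exception of SMOKE would be used in exactly one of the four worlds, a contradiction.

Let $f$ be the default of FIRE, $f'$ the other value, and $c$ the weight of $f'$. The cell is thus split iff $c>\Delta+\Delta'$, where

$$\Delta=\max_s[\kappa(s\mid f)-\kappa(s\mid f')],\qquad \Delta'=\max_e[\kappa(e\mid f)-\kappa(e\mid f')].$$

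Choose the defaults uniformly, and the weights independently and uniformly in $(0,1)$. Let $\alpha,\beta$ be the weights in the rows of SMOKE for $f,f'$. If these rows have different defaults, $\Delta=\alpha$. Otherwise $\Delta=\max(0,\alpha-\beta)$. So $\Delta$ has mass $1/4$ at zero and probability density $1-t/2$ on $(0,1)$, and $\Delta'$ is an independent copy. Therefore

$$\begin{aligned}\rho_2(D,I)&=\frac1{16}+\frac12\int_0^1(1-t)\Big(1-\frac t2\Big)dt+\iint_{t,t'>0,\ t+t'<1}(1-t-t')\Big(1-\frac t2\Big)\Big(1-\frac{t'}2\Big)dt\,dt'\\&=\frac1{16}+\frac5{24}+\frac{61}{480}=\frac{191}{480}.\end{aligned}$$

No numerical coincidence is involved. An agent whose opinion about the fire is firm enough explains any surprising observation as a local exception, and learns nothing from it about the other effect.

## DENSITIES AND SPECTRA

The behavior in the example is rarely avoidable.

THEOREM 1 *Fix $q\ge2$ and a diagram $D$. Every statement that is not a d-separation in $D$ has density zero iff any two variables in the same connected component of $D$ are adjacent.*

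Proof Suppose the components are complete and $I(X,Z,Y)$ is not a d-separation. Some component $K$ contains variables $A\in X$ and $B\in Y$. Take any cell and any $z$, let $x,x'$ differ at $A$, and let $y,y'$ differ at $B$. The four resulting best worlds differ pairwise on $K$.

The arrows order $K$ totally. Let $V$ be its last variable that is exceptional in one of these worlds, and let $e$ be an exception so used. Any two of the four worlds that use $e$ agree on $V$ and its predecessors and take defaults on the rest of $K$, so they agree on $K$. Hence exactly one of them uses $e$, and the cell is not split.

Conversely, a component that is not complete contains nonadjacent variables $A,B$ with a common neighbor $C$. Give the exceptions of $A$ and $B$ weights in $(1,2)$ and all other exceptions weights above 4, avoiding ties.

If the arrows do not meet head to head at $C$, make all defaults 0. The best world with $A=a$ and $B=b$ has every other variable equal to 0. The cell is split for $I(A,\emptyset,B)$, which is not a d-separation.

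If $A\to C\leftarrow B$, let the default of $C$ be the value of $B$, and make all other defaults 0. The best world with $A=a$ and $C=c$ has $B=c$ and every remaining variable equal to 0. The parents of $A$ and $B$ are among those remaining variables. So the cell is split for $I(A,\emptyset,C)$, which is not a d-separation. ■

We turn to individual statements. The *spectrum* of a first-order sentence, written with relation symbols and equality, will mean the set of $q\ge2$ for which it has a model with $q$ elements. Jones and Selman [6] proved that the spectra are exactly the sets recognizable nondeterministically in time polynomial in $q$.

THEOREM 2 *For a set $\mathcal S$ of integers greater than 1, the following are equivalent:*

(i) *$\mathcal S=\{q:\rho_q(D,I)>0\}$ for some diagram $D$ and statement $I$.*

(ii) *$\mathcal S=\{q:\rho_q(D,I)>0\}$ for some diagram $D$ and some statement $I=I(X,\emptyset,Y)$ that is not a d-separation.*

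(iii) *$\mathcal S$ is the spectrum of a first-order sentence.*

*Moreover, the diagram and statement in (ii) can be computed from the sentence in polynomial time.*

Four more lemmas are needed. The first shows how splitting constrains the best worlds.

LEMMA 2 *Consider a cell that is split for $I(X,\emptyset,Y)$. If $V$ has a parent in $X$ and is exceptional in $w(x,y)$, then $V$ and its parents have the same values in $w(x,y')$ for every $y'$. The same holds with $X$ and $Y$ interchanged. A variable with a parent in each of $X$ and $Y$ is never exceptional in a best world.*

Proof The exception ceases to be used when we change the value of the parent in $X$. Its use therefore does not depend on $y$ alone, and must depend on $x$ alone. This proves the first assertion, and the second is symmetric. The third follows because a parent in $Y$ cannot keep its value for every $y'$. ■

Sentences will be translated into diagrams through an intermediate object. A *scheme* consists of the following:

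- A finite list of *terms*. The first ones are *messages*, and each later term has a specified set of earlier terms as arguments.
- A finite set of *predicates*, each with a specified set of terms as arguments. A *literal* is a predicate or its negation.
- A finite set of *demands* $d=(\Lambda,S,u)$, where $\Lambda$ is a set of literals, $S$ is a set of terms, and $u$ is a message.

An *interpretation* over $Q$ assigns a $Q$-valued function of its arguments to each term other than a message, and a truth-valued function of its arguments to each predicate. An *input*, that is, an assignment of values in $Q$ to the messages, then gives values to all terms and predicates.

The interpretation is a *solution* if each demand $d=(\Lambda,S,u)$ has a *decoder* $\delta_d:Q^S\to Q$ that computes $u$ from the terms in $S$ on every input where all literals in $\Lambda$ are true. A message that is not an argument of any term or predicate is called *idle*.

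LEMMA 3 *From a scheme one can compute in polynomial time a diagram $D$ and a statement $I=I(X,\emptyset,Y)$, not a d-separation, such that for every $q\ge2$ the scheme has a solution over $Q$ iff $\rho_q(D,I)>0$.*

Proof We first modify the scheme. Add an idle message $u_0$, another message $g$, and a predicate $G$ with sole argument $g$. Replace each demand $(\Lambda,S,u)$ by $(\Lambda\cup\{\neg G\},S\cup\{g\},u)$. Then add the demands

$$(\{G\},\emptyset,g),\qquad(\emptyset,\{u\},u)\ \text{ for every message }u,\qquad(\{P,\neg P\},\emptyset,u_0)\ \text{ for every predicate }P.$$

In a solution of the new scheme, $G$ is true for at most one value of $g$. Fixing another value gives a solution of the old scheme. Conversely, a solution of the old scheme extends to the new one. Make $G$ true just when $g=0$, let the old decoders return 0 when $g=0$, and use identity or zero decoders for the added demands. This solution has a further property:

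$$\text{On the all-zero input every decoder is correct, whether or not its literals are true.}\tag{1}$$

From now on we work with the new scheme.

*The diagram.* For each message, put the demands for that message in some order. The variables and their parents are listed below. Every starred variable has $A$ and $B$ as additional parents. In each row $d$ stands for a demand $(\Lambda,S,u)$. The last column is not part of the diagram; it will be used to construct a split cell.

| Variable | One for each | Parents | Intended default |
|---|---|---|---|
| $A$, $B$ | | none | 0 |
| $U_u$ | message $u$ | $A$ | 0 |
| $T_P$, $T_d$ | predicate $P$, demand $d$ | $B$ | 0 |
| $*\,U_t$ | other term $t$ | $U_s$ for the arguments $s$ of $t$ | value of $t$ |
| $*\,C_\lambda$ | literal $\lambda\in\{P,\neg P\}$ | $T_P$, and $U_s$ for the arguments $s$ of $P$ | $T_P$ if $\lambda$ is true, else 0 |
| $*\,N_P$ | predicate $P$ | $C_P$, $C_{\neg P}$ | $C_P+C_{\neg P}$ |
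| $E_{d\lambda}$ | $d$ and $\lambda\in\Lambda$ | $A$, $C_\lambda$ | 0 |
| $F_{d\lambda}$ | $d$ and $\lambda\in\Lambda$ | $A$, $E_{d\lambda}$ | 0 |
| $*\,K_d$ | first demand $d$ for $u$ | $T_d$, the $U$'s of all messages, all $E$'s | see (3) |
| $*\,K_d$ | demand $d$ for $u$ immediately following $d'$ | $K_{d'}$, $T_{d'}$, $T_d$ | $K_{d'}-T_{d'}+T_d$ |
| $*\,M_u$ | message $u$ | $K_d$, $T_d$ for the last demand $d$ for $u$ | $K_d-T_d$ |
| $*\,N_d$ | demand $d$ | $K_d$, $U_s$ $(s\in S)$, $E_{d\lambda}$ $(\lambda\in\Lambda)$ | $K_d-\delta_d(U_S)-\sum_\lambda E_{d\lambda}$ |

Let $X$ consist of $A$, the $M$'s, and the $F$'s. Let $Y$ consist of $B$ and the $N$'s. There are arrows from $A$ to the $N$'s, so $I$ is not a d-separation.

*From a solution to a split cell.* Take a solution satisfying (1). For each input $a$, define corrections $\varepsilon_{d\lambda}(a)$ as follows. If some literal of $d=(\Lambda,S,u)$ is false on $a$, select one such literal and let its correction be $a_u-\delta_d(S(a))$. Here $S(a)$ lists the values of the terms in $S$. All other corrections are zero. Then

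$$\delta_d(S(a))+\sum_{\lambda\in\Lambda}\varepsilon_{d\lambda}(a)=a_u,\qquad\varepsilon(0)=0,\tag{2}$$

the second equation following from (1).

Call a world *coherent* if its $E$'s are the corrections for the input held by the variables $U_u$. Use the defaults in the table, with the default of the first $K_d$ for $u$ being

$$U_u+T_d\ \text{ in a coherent world},\qquad T_d\ \text{ otherwise}.\tag{3}$$

This is a function of the parents of $K_d$.

Let $\nu$ be the number of variables. Avoiding ties, choose weights of three kinds:

- *light*, in $(1,2)$, for $A$, $B$, the $T$'s, and the $F$'s;
- *medium*, in $(2\nu,3\nu)$, for the $U$'s of messages and the $E$'s;
- *heavy*, above $3\nu^2$, for the starred variables.

Every world without heavy exceptions has lower rank than every world with one.

Consider the worlds without heavy exceptions. In a coherent one, $K_d=U_u+T_d$ for every demand $d$ for $u$. Hence $M_u=U_u$ and $N_P=T_P$, and $N_d=T_d$ by (2). Each pair $x,y$ thus has exactly one coherent extension without heavy exceptions.

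In an incoherent one, every $M_u$ is 0 by (3). Such a world uses a medium exception, since $\varepsilon(0)=0$, so its rank exceeds $2\nu$. The coherent extension of the same $x,y$ has zero input and zero corrections. It uses only light exceptions and has rank below $2\nu$. The coherent extension is therefore always the best world.

In it, the exceptions used by $A$, the $U_u$, and the $F$'s depend on $x$ alone, and those used by $B$ and the $T$'s depend on $y$ alone. The variable $E_{d\lambda}$ is a function of $x$ and is exceptional only when $\lambda$ is false. In that case $C_\lambda=0$, so the exception it uses depends on $x$ alone. The cell is split.

*From a split cell to a solution.* Now let the defaults and the split cell be arbitrary. Consider only best worlds with $A=B=0$. By Lemma 2, starred variables always take their defaults. The same lemma shows that $U_u$, for a message $u$, depends only on $x$: for a given $x$ it has either one exceptional value for all $y$ or its default for all $y$. Likewise the $T$'s depend only on $y$. We proceed in five steps.

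(a) Let $d=(\Lambda,S,u)$. Suppose that each $U_s$ $(s\in S)$ and each $E_{d\lambda}$ $(\lambda\in\Lambda)$ has a single value throughout the worlds $w(x,y)$ and $w(x',y)$, as $y$ varies. We claim that $x$ and $x'$ agree on $M_u$.

In these worlds $N_d=\gamma(K_d)$ for one function $\gamma:Q\to Q$. Since $N_d\in Y$ takes every value, $\gamma$ is onto, and hence one-to-one. For fixed $y$, the worlds $w(x,y)$ and $w(x',y)$ therefore agree on $K_d$. They also agree on the $T$'s. The later $K$'s for $u$, and finally $M_u$, are computed from these values, which proves the claim.

(b) Applying (a) to $(\emptyset,\{u\},u)$ shows that $U_u$ determines $M_u$. As $M_u$ takes all $q$ values, the two are related by a permutation of $Q$. So the input held by the variables $U_u$ ranges over all inputs and does not depend on the $F$ part of $x$. Interpret each term $t$ other than a message by the default function of $U_t$. Then $U_t$ holds the value of $t$ on this input.

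(c) For a literal $\lambda$ of $P$, the value of $C_\lambda$ depends only on $y$ and the values of the arguments of $P$. Call $\lambda$ *open* on an input if $C_\lambda$ varies with $y$. Let $h_{d\lambda}(c)$ be the default of $E_{d\lambda}$ when $C_\lambda=c$. We claim that if $\lambda$ is open, then $E_{d\lambda}=h_{d\lambda}(C_\lambda)$, and this value does not vary with $y$.

The equation follows from Lemma 2, since an exceptional $E_{d\lambda}$ would make $C_\lambda$ constant in $y$. In particular, $E_{d\lambda}$ does not depend on the $F$ part of $x$. Fix $y$, and choose the value of $F_{d\lambda}$ in $x$ to differ from its default. Lemma 2, applied to $F_{d\lambda}$, shows that its parent $E_{d\lambda}$ is constant in $y$.

(d) On each input exactly one of $P,\neg P$ is open. At least one is, because $N_P$ varies with $y$. Suppose both were. Changing the idle message $u_0$ does not affect the $C$'s. By (c), we could apply (a) to the demand $(\{P,\neg P\},\emptyset,u_0)$ and conclude that $M_{u_0}$ is unchanged. This contradicts (b).

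Interpret $P$ by making the open literal true. This depends only on the values of its arguments; on values that never occur, choose arbitrarily.

(e) If $\lambda\in\{P,\neg P\}$ is true on an input, then $C_\lambda$ is the only parent of $N_P$ that varies with $y$. It must therefore take all $q$ values. By (c), $h_{d\lambda}$ is a constant function on $Q$. Thus $E_{d\lambda}$ has one and the same value wherever $\lambda$ is true.

Now suppose two inputs make all of $\Lambda$ true and agree on the terms in $S$. By (a) and (b), they agree on $u$. Every demand $(\Lambda,S,u)$ therefore has a decoder. ■

Schemes can impose Boolean conditions on their predicates. If $u$ is idle, the demand $(\Lambda,\emptyset,u)$ is met iff the literals in $\Lambda$ are never all true. Any Boolean condition can be imposed by forbidding its falsifying assignments in this way. It is harder to prevent a predicate from being constant, and the next lemma does this.

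A network coding problem, with all messages and edges over one alphabet, is a scheme without predicates. Its edges are terms, and each receiver demands a message from the terms available to it. We use the following result of Dougherty, Freiling, and Zeger [7], in which codes may be nonlinear: *there is a network solvable over an alphabet of size $q$ iff $q$ is odd, and a network solvable iff $q$ is a power of 2.*

LEMMA 4 *There is a scheme with a predicate $H$ such that for every $q\ge2$ the scheme has a solution, and in every solution $H$ is true on some input and false on another.*

Proof Take the disjoint union of the two networks, with messages $u_1,\ldots,u_k$. It has no solution for any $q\ge2$. Add predicates $H_i$ with argument $u_i$. Replace each demand $(\emptyset,S,u)$ by the $2^k$ demands $(\Lambda,S,u)$ in which $\Lambda$ specifies the truth values of all the $H_i$. In a solution the $H_i$ cannot all be constant, since that would solve the union.

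Yet a solution exists for every $q$. For each of the two networks choose a size $r$, with $q/2\le r\le q$, over which it is solvable: take the largest odd number, or the largest power of 2, not exceeding $q$. (Any network is trivially solvable when $r=1$.) Run its code on the residues of its messages modulo $r$, and make $H_i$ true iff $u_i\ge r$. A decoder recovers the residue of $u_i$ and adds $r$ if its $\Lambda$ contains $H_i$.

In every solution, then, the integer with binary digits $H_1,\ldots,H_k$ takes at least two values. Fix a prime $p>2^k$ and take $p-1$ disjoint copies of the scheme. The sum of their $p-1$ integers takes every value modulo $p$, because adding a two-element set to a nonempty proper subset of $\mathbb Z_p$ enlarges it. Add a predicate $H$ whose arguments are the messages of all the copies. Impose the Boolean condition that $H$ is true iff the sum is divisible by $p$. ■

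LEMMA 5 *From a first-order sentence $\phi$ one can compute in polynomial time a scheme that, for every $q\ge2$, has a solution over $Q$ iff $\phi$ has a model with $q$ elements.*

Proof Write $\phi$ using only $\neg,\wedge,\exists$. We may assume that each relation symbol always occurs with one fixed list of distinct variables. To arrange this, replace each atom $R(s_1,\ldots,s_r)$ by

$$\exists z_1\cdots\exists z_r\,(z_1=s_1\wedge\cdots\wedge z_r=s_r\wedge R(z_1,\ldots,z_r)),$$

with new variables $z_i$ reserved for $R$. Let $v_1,\ldots,v_n$, with $n\ge1$, include all the variables of $\phi$.

Introduce *modes* named diag and free, and one further mode for each existential subformula. For each mode $\mu$, take a separate copy of the scheme of Lemma 4, with predicate $H_\mu$. Let $[\mu]$ be the set of literals saying that $H_\mu$ is true and the other mode predicates are false. In every solution, each $[\mu]$ is true for some values of the messages of these copies.

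Add messages $u_1,\ldots,u_n$, and terms $v_1,\ldots,v_n$ whose arguments are all the messages introduced so far other than idle ones. For each subformula $\psi$, add a predicate $P_\psi$ whose arguments are the free variables of $\psi$. Impose the following requirements for the subformulas that occur, using an idle message for the Boolean conditions.

1. The conditions $P_\phi$, $\ P_{\neg\psi}\leftrightarrow\neg P_\psi$, $\ P_{\psi\wedge\chi}\leftrightarrow(P_\psi\wedge P_\chi)$, and $P_\psi\to P_{\exists v_k\psi}$.
2. The demands $([\mathrm{diag}],\{v_i\},u_1)$ for all $i$, and the conditions $[\mathrm{diag}]\to P_{v_i=v_j}$.
3. The demands $([\mathrm{free}],\{v_i\},u_i)$ for all $i$, and $([\mathrm{free}]\cup\{P_{v_i=v_j}\},\{u_i\},u_j)$.
4. For the mode $\mu$ of $\exists v_k\psi$, the demands $([\mu],\{v_i\},u_i)$ for all $i\ne k$, and the condition $([\mu]\wedge P_{\exists v_k\psi})\to P_\psi$.

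Each Boolean condition forbids a bounded number of sets of literals, so the construction takes polynomial time.

Given a model on $Q$, solve the copies by Lemma 4 and interpret $P_\psi$ as the truth value of $\psi$. In mode diag put every $v_i=u_1$. In the mode of $\exists v_k\psi$ put $v_i=u_i$ for $i\ne k$, and let $v_k$ be a witness if there is one and 0 otherwise. On all other inputs put $v_i=u_i$. This is a solution.

Conversely, take any solution. For each mode, fix values of the messages of the copies that select it. A $Q$-valued term from which a freely varying message can be decoded is a permutation of that message. In mode diag, each $v_i$ is therefore a permutation of $u_1$. Relabel the values of each $v_i$, adjusting predicates and decoders, so that $v_i=u_1$ there. Requirement 2 now makes $P_{v_i=v_j}$ true whenever its arguments are equal.

In mode free, each $v_i$ is a permutation of $u_i$. So $(v_1,\ldots,v_n)$ ranges over $Q^n$, and requirement 1 holds for all values of the variables. For $i\ne j$, requirement 3 allows at most one value of $v_j$ to satisfy $P_{v_i=v_j}$ for each value of $v_i$. Hence $P_{v_i=v_j}$ is equality.

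In the mode of $\exists v_k\psi$, the variables other than $v_k$ take all combinations of values. By requirement 4, whenever $P_{\exists v_k\psi}$ is true, some value of $v_k$ makes $P_\psi$ true. Requirement 1 gives the converse.

Interpret each relation symbol by the predicate of its unique atom. By induction on $\psi$, each $P_\psi$ is the truth value of $\psi$ in this structure. Since $P_\phi$ is true, the structure is a model of $\phi$. ■

The pieces can now be assembled.

Proof of Theorem 2 Lemmas 5 and 3 give (iii) $\Rightarrow$ (ii), together with the time bound. The implication (ii) $\Rightarrow$ (i) is trivial.

(i) $\Rightarrow$ (iii). Let $D$ have $\nu$ variables. To verify that $\rho_q(D,I)>0$, guess the defaults and a world $w(x,y,z)$ extending each $x,y,z$. Check the condition in the definition of a split cell. Then check by linear programming that there are weights $\theta_e\ge1$ with

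$$\kappa_\theta(w(x,y,z))+1\le\kappa_\theta(w')$$

for all $x,y,z$ and every other extension $w'$ of $x,y,z$.

A point of a split cell satisfies these inequalities after scaling. Conversely, a small perturbation of a feasible point lies in a split cell. By Lemma 1 the procedure is correct, and it takes time polynomial in $q^\nu$. For fixed $D$ this is polynomial in $q$, so $\mathcal S$ is a spectrum by the theorem of Jones and Selman. ■

Since the primes form a spectrum, this proves the example announced in the Introduction. The computational consequences are as follows.

COROLLARY *For each fixed $q\ge2$, deciding from $D$ and $I$ whether $\rho_q(D,I)>0$ is complete for nondeterministic exponential time (NEXP), and so cannot be done in polynomial time. Whether $\rho_q(D,I)>0$ for some $q$ is undecidable. Both assertions hold even for statements with $Z=\emptyset$.*

Proof For fixed $q$, the procedure just given shows membership in NEXP. For hardness we use the NEXP-complete truth problem for dependency quantified Boolean formulas [8]. An instance asks whether there are Boolean functions $f_j$, each of a specified subset $S_j$ of $n$ bits, that make a Boolean formula $\beta(b_1,\ldots,b_n,f_1,\ldots,f_k)$ always true. Such functions exist iff

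$$\exists v\,R(v)\ \wedge\ \exists v\,\neg R(v)\ \wedge\ \forall v_1\cdots\forall v_n\ \beta\big(R(v_1),\ldots,R(v_n),R_1(v_{S_1}),\ldots,R_k(v_{S_k})\big)$$

has a model with $q$ elements. In one direction, compose the $f_j$ with any nonconstant $R$. In the other, restrict the $R_j$ to one element inside $R$ and one outside. Now apply Theorem 2. The time hierarchy theorem excludes a polynomial-time algorithm.

The second assertion follows from Theorem 2 and the undecidability of finite satisfiability [9], since one-element models can be checked separately. ■

## COMPARISONS

The closest positive results are Meek's theorem [5] and its extensions to other classes of probabilistic networks by Boeken, Forré, and Mooij [10]. In the discrete case, independence is a polynomial condition on the tables, and a polynomial that vanishes on an open set vanishes identically. For NCFs the condition is piecewise linear, and it can hold throughout one cell while failing in the next.

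Max-linear Bayesian networks also have independencies beyond d-separation. Améndola, Klüppelberg, Lauritzen, and Tran [11] describe them by graphical separation criteria. Their subject is probabilistic independence among variables satisfying max-linear equations, which differs from independence of ranks.

Studený [12] proved that NCF independence has no finite axiomatization, and Li [13] proved that the probabilistic consequences of two diagrams are undecidable. Those results concern entailment from premises more general than one causal list. Here there is a single list, entailment is settled by Hunter's theorem, and the difficulty lies in passing from one counterexample to almost all tables.

Several ideas in the proof come from network coding. The variables $K_d,T_d,N_d$ form butterfly networks, used much as Kamath, Anantharam, Tse, and Wang [14] use them to reduce many communication sessions to two. Switches and conditional tests appear in Li's work [15] on networks in which some alphabets have fixed sizes. The undecidability assertion of the Corollary can also be obtained from Lemma 3 and Li's theorem [16] that network solvability is undecidable. The use of one predicate for each subformula is a standard device of logic.

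Theorem 2, however, cannot come from simulating a network over the same alphabet. Codes can be multiplied, so the alphabet sizes over which a network is solvable are closed under multiplication, and the primes are not. The additional power comes from Lemma 2: an exception freezes the parents of a variable, and this lets a diagram enforce demands on some inputs but not on others.

## CONCLUSIONS

For variables with a common number of values, d-separation identifies exactly the independencies of density one. All other independencies have density zero only in diagrams whose components are complete. In general, the domain sizes at which a statement has positive density can form any first-order spectrum, and no other kind of set. The probabilistic argument for regarding a d-connection as an almost certain dependence is therefore unavailable for Spohnian beliefs, and no efficient general criterion can replace it.

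The diagrams of Theorem 2 have many parents per variable, their sets $X$ and $Y$ are large, and their positive densities may be very small. The complexity for a bounded number of parents, or for independence between two single variables, is not determined here.
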